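\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbf{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\prox}{\mathbf{prox}}
\newcommand{\Res}{\mathrm{Res}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Sharp lower bounds for forward-Douglas-Rachford splitting\\ with a prescribed problem structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Davis showed that the last iterate of forward-Douglas-Rachford splitting (FDRS) converges with rate $o(1/\sqrt{k+1})$, and that the exponent is optimal over all convex problems. In an application, however, the constraint subspace and the way the nonsmooth term is assembled from simple pieces are fixed in advance.

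We determine how far the rate can be improved for each such structure. We work in finite dimensions with constant parameters. The nonsmooth term is built from a block-separable convex function by prescribed linear operations that obey the subdifferential chain rule, and the smooth convex term is arbitrary. Unless the structure forces the feasible set to be a point, the worst-case relative residual after $k$ steps is
\[
\max\Big\{\frac1{k+1},\ \sup_{\theta\in\Theta}\sin\theta\cos^k\theta\Big\}
\]
up to constant factors in the value and in $k$. Here $\Theta$ is a set of principal angles read off from the structure. The constants depend only on the relaxation parameter and the normalized stepsize, and not on the structure or the dimension. The theorem also covers three-operator splitting with two such nonsmooth terms. For dual support vector machines with $n\ge4$ samples, the worst case has order $(k+1)^{-1}+e^{-ck/n}(k+1)^{-1/2}$, with different constants $c$ in the two bounds, and planar data sets attain it. For block-separable terms, one block of dimension at least two that lies neither in the constraint subspace nor in its orthogonal complement rules out any improvement of the exponent $1/2$.
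\end{abstract}

\section{Introduction}

Splitting methods minimize a sum of convex functions by calling a cheap oracle for each summand. The forward-Douglas-Rachford splitting (FDRS) algorithm of Brice\~no-Arias~\cite{BA} does this for the problem
\begin{equation}\label{eq:prob}
\operatorname*{minimize}_{x\in V}\ f(x)+g(x),
\end{equation}
where $V$ is a subspace and $g$ is smooth. Each step uses one projection onto $V$, one gradient of $g$, and one proximal step for $f$. The case $g=0$ is Douglas-Rachford splitting (DRS), and the unconstrained case is forward-backward splitting.

Davis~\cite{Davis} proved that the objective error of FDRS is $O(1/(k+1))$ at the averaged iterate and $o(1/\sqrt{k+1})$ at the last iterate. He observed that the second rate is sharp by an example from~\cite{DY1}. Examples of this kind use two subspaces that meet at small angles, and they are free to choose those angles. A practitioner has no such freedom, because the model dictates both $V$ and the form of $f$. Sharpness over all problems thus leaves open the true rate for any particular model.

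\subsection*{Application: support vector machines}

The motivating problem in~\cite{Davis} is the dual support vector machine (SVM). For data $\xi_1,\dots,\xi_n$ in a feature space, labels $\ell\in\{\pm1\}^n$, and $\tau>0$, it is~\eqref{eq:prob} with
\begin{equation}\label{eq:svm}
V=\ell^\perp,\qquad f=\chi_{[0,\tau]^n},\qquad g(x)=\frac12\Big\|\sum_i\ell_ix_i\xi_i\Big\|^2-\sum_ix_i .
\end{equation}
We show that the worst-case residual on this class has order $1/\sqrt{k+1}$ for about $n$ iterations. After a number of iterations of order $n\log n$, it has order $1/(k+1)$, with a constant independent of $n$ and of the data (Theorem~\ref{thm:svm}).

\subsection{Goals, challenges, and approaches}

Our goal is a lower bound that cannot be improved, for each problem structure and at each iteration count. Earlier results are of three kinds.

The first kind concerns unrestricted classes. Abbaszadehpeivasti and Zamani~\cite{AZ} show that two lines attain the exact worst-case relative residual of unrelaxed DRS, which is $\max_\theta\sin\theta\cos^k\theta$. Chen et al.~\cite{CSYZZ} use a horizon-dependent angle to obtain lower bounds for ADMM. Rates of order $1/k$ for the last objective value of DRS are known when one function is smooth and the stepsize is restricted~\cite{DY2,LH}.

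The second kind is linear or local. On two subspaces, DRS converges at the rate given by the cosine of the Friedrichs angle~\cite{BBNPW}. Near a nondegenerate solution of a polyhedral problem, the same holds with the angle between the active faces~\cite{LFP}.

The third kind gives global linear rates for related methods on linear programs~\cite{AHLL,LY}. These rates involve Hoffman constants of the optimality system or the distance to degeneracy, so they depend on the costs and right-hand sides.

The difficulty is that a nonlinear trajectory can pass through many faces without settling near any of them. Local angles need not control such a trajectory, and an arbitrary smooth term couples all the coordinates. We show that these effects cost only constant factors. Our contributions are as follows.

\begin{enumerate}
\item[(i)] We attach a set of angles to every structure and prove matching lower and upper bounds on the worst-case residual (Theorem~\ref{thm:main}). The setting is finite-dimensional, with constant parameters and the chain rule~\eqref{eq:chain}. The constants do not depend on the structure.
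\item[(ii)] We obtain the same rate for the objective error of FDRS with Lipschitz block-separable $f$ (Corollary~\ref{cor:obj} and Proposition~\ref{prop:objlower}).
\item[(iii)] When the angles are bounded away from zero, we determine the order of the time needed to reach the rate $1/(k+1)$ with a structure-independent constant (Corollary~\ref{cor:burn}).
\item[(iv)] We realize the lower bound with SVMs in the plane (Theorem~\ref{thm:svm}). We also show that one constrained block of dimension two, or one second-order cone, can restore the rate $1/\sqrt{k+1}$ at every $k$ (Propositions~\ref{prop:block} and~\ref{prop:cone}).
\end{enumerate}

The rotation behind our lower bounds is the one in~\cite{BBNPW,DY1,Davis}. The main work is to prove that nothing is slower. A rounding argument extends an inequality for two subspaces to combinations of points on the graph of a subdifferential. We then apply this inequality to the Haar coefficients of the trajectory in time. The inequality is a relative of angle-boundedness~\cite{BB}. Its proof moves along directions of convexity, as in pipage rounding~\cite{AS}. Our energy function is a Lagrangian similar to the Douglas-Rachford envelope~\cite{PSB}.

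\subsection{Notation and facts}\label{sec:facts}

All spaces are finite-dimensional and Euclidean. We write $P_U$ for the projection onto $U$ and $\chi_U$ for the function that is $0$ on $U$ and $\infty$ elsewhere. For a closed, proper, convex $f$, the map $\prox_{\gamma f}$ is firmly nonexpansive, and $p=\prox_{\gamma f}(a)$ exactly when $a-p\in\gamma\partial f(p)$.

We use Jordan's decomposition of two subspaces $U,U'$; see~\cite{Halmos}. The space is an orthogonal sum of lines and planes that are invariant under $P_U$ and $P_{U'}$. In each of the planes, $U$ and $U'$ cut out two lines at an angle $\theta\in(0,\pi/2)$. We write $\Theta(U,U')$ for the set of these angles. The numbers $\cos^2\theta$ are the eigenvalues of $P_{U'}P_UP_{U'}$ that lie in $(0,1)$.

\subsection{Formats and flats}

\begin{definition}\label{def:format}
A \emph{format} on $\cH$ consists of a space $\cG=\cG_1\oplus\dots\oplus\cG_n$, with $n\ge0$, and a subspace $\cL\subseteq\cH\times\cG$. Put
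\[
\cL^\circ:=\{(q,\mu): \ip{q,x}=\ip{\mu,\omega}\text{ for all }(x,\omega)\in\cL\}.
\]
A closed, proper, convex function $f$ \emph{has format $\cL$} if there are closed, proper, convex functions $\varphi_i$ on $\cG_i$ such that $f(x)=\inf\{\sum_i\varphi_i(\omega_i):(x,\omega)\in\cL\}$ and the following chain rule holds:
\begin{equation}\label{eq:chain}
q\in\partial f(p)\ \Longrightarrow\ \text{there are }(p,\omega)\in\cL,\ (q,\mu)\in\cL^\circ\text{ with }\mu_i\in\partial\varphi_i(\omega_i)\text{ for all }i.
\end{equation}
A \emph{flat} of $\cL$ is a subspace of the form
\[
\{x:(x,\omega)\in\cL\text{ for some }\omega\in W_1\oplus\dots\oplus W_n\},
\]
where each $W_i$ is a subspace of $\cG_i$.
\end{definition}

The sum rule~\cite[Theorem 23.8]{Rock} gives~\eqref{eq:chain} whenever all $\varphi_i$ are polyhedral. It also gives~\eqref{eq:chain} when the infimum is attained and some $(x,\omega)\in\cL$ has each $\omega_i$ in the relative interior of $\operatorname{dom}\varphi_i$. In particular, the indicator of a flat of $\cL$ has format $\cL$. The main examples are these.

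\begin{itemize}
\item With $n=0$ and $\cL=V$, we get $\chi_V$. The only flat is $V$.
\item With $\cG=\cH=\bigoplus_i\cH_i$ and $\cL=\{(x,x)\}$, we get all block-separable functions $\sum_i\varphi_i(x_i)$, and~\eqref{eq:chain} is automatic. For scalar blocks, the flats are the coordinate subspaces.
\item If $\cL$ is the graph of $(A_1,\dots,A_n)$, we get the sums $\sum_i\varphi_i(A_ix)$. These include total variation and the indicators of polyhedra with prescribed normals.
\item With $\omega=(t,\ip{a_1,x}-t,\dots,\ip{a_m,x}-t)$ and $t$ free, we get a class containing all maxima of affine functions with slopes $a_j$.
\end{itemize}

\subsection{Assumptions}

Our proofs treat $f$ and $\chi_V$ alike, so we study the more general objective $F:=f+r+h$. Problem~\eqref{eq:prob} is the case $r=\chi_V$ and $h=g\circ P_V$. In that case, $\beta$ below is the constant $\beta_V$ of~\cite{Davis}.

\begin{assump}[Structure]\label{as:1}
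The functions $f$ and $r$ have formats $\cL_f$ and $\cL_r$. The function $h$ is convex, and $\nabla h$ is $(1/\beta)$-Lipschitz.
\end{assump}
\begin{assump}[Solution existence]\label{as:2}
The operator $\partial f+\partial r+\nabla h$ has a zero.
\end{assump}
\begin{assump}[Parameters]\label{as:3}
The constants $\gamma,\lambda>0$ satisfy $\lambda+\gamma/(2\beta)<2$.
\end{assump}

Assumption~\ref{as:3} includes all constant parameters allowed in~\cite{Davis}. It is the enlarged range of~\cite{AT}. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ that depends only on $\lambda$ and $\gamma/\beta$.

\subsection{The algorithm and its worst case}

Given $z^0\in\cH$, the iteration is
\begin{equation}\label{eq:alg}
x^k=\prox_{\gamma r}(z^k),\qquad p^k=\prox_{\gamma f}\big(2x^k-z^k-\gamma\nabla h(x^k)\big),\qquad z^{k+1}=z^k-\lambda(x^k-p^k).
\end{equation}
This is the three-operator scheme of Davis and Yin~\cite{DY3}. For~\eqref{eq:prob} it is exactly FDRS, and $x^k,p^k$ are the points $x_h^k,x_f^k$ of~\cite{Davis}. We call $s^k:=x^k-p^k$ the \emph{residual}. The fixed-point residual of~\cite{Davis} is $\|s^k\|^2$.

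Fix $\cL_f,\cL_r,\beta,\gamma$, and $\lambda$. Define
\[
\Res_k:=\sup\frac{\|s^k\|}{\|z^0-z^*\|}.
\]
The supremum runs over all $f,r,h$ that satisfy Assumptions~\ref{as:1} and~\ref{as:2}, all fixed points $z^*$ of~\eqref{eq:alg}, and all $z^0\ne z^*$. Let $\Theta$ be the union of the sets $\Theta(U,U')$ over all flats $U$ of $\cL_f$ and $U'$ of $\cL_r$. With $\sup\emptyset=0$, put
\[
\Phi(t):=\max\Big\{\frac1{t+1},\ \sup_{\theta\in\Theta}\sin\theta\cos^t\theta\Big\}\qquad(t\ge0).
\]

\begin{theorem}[Worst-case residual]\label{thm:main}
Under Assumption~\ref{as:3}, there is a constant $C\ge1$, depending only on $\lambda$ and $\gamma/\beta$, such that the following hold for all formats and all $k\ge0$.
\begin{enumerate}
\item \emph{Lower bound:} $\Res_k\ge\sin\theta\cos^k\theta$ for every $\theta\in\Theta$. If some flat of $\cL_f$ meets some flat of $\cL_r$ outside the origin, then
\[
\Res_k\ge\frac{\gamma}{6\beta}\,\Phi(k).
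\]
\item \emph{Upper bound:} $\Res_k\le C\,\Phi(k/C)$.
\end{enumerate}
\end{theorem}

The domain of a function lies in the largest flat of its format. Hence the condition in Part~1 fails only if the formats force $\operatorname{dom}F\subseteq\{0\}$. When $\cL_r=V$, the examples in Part~1 are instances of~\eqref{eq:prob}.

\section{Subgradients and fundamental inequalities}\label{sec:fund}

In this section and the next we take $\gamma=1$. This loses nothing, since replacing $(f,r,h,\beta)$ by $(\gamma f,\gamma r,\gamma h,\beta/\gamma)$ preserves the formats and the iterates.

\subsection{A subgradient representation}

For $z\in\cH$, compute $x$, $p$, and $s=x-p$ as in~\eqref{eq:alg}, and set
\[
y:=z-x\in\partial r(x),\qquad d:=\nabla h(x),\qquad q:=x-y-d-p\in\partial f(p).
\]
We also put $w:=(p,x)$, $u:=(q,y)$, and $b:=(y-q)/2$. Then
\begin{equation}\label{eq:id}
s=x-p=q+y+d,\qquad x+q=z-2b .
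\end{equation}
Each of these vectors is a Lipschitz function of $z$ with constant $\lesssim1$. A superscript $t$ or $*$ denotes the value at $z^t$ or at a fixed point $z^*$. Since $s^*=0$, the point $x^*=p^*$ minimizes $F$. For a sequence $(a^t)$, we write $\Delta a^t:=a^t-a^{t+1}$.

The next lemma is the usual averagedness estimate with the monotonicity term retained. It is proved in Appendix~\ref{app:basic}.

\begin{lemma}[Summability]\label{lem:basic}
Let $\delta$ denote the difference between the values at any two points. Then $\ip{\delta u,\delta w}\ge0$ and
\begin{equation}\label{eq:pair}
\ip{\delta u,\delta w}+\ip{\delta d,\delta x}=\ip{\delta s,\ \delta z+\delta d-\delta s}.
\end{equation}
The sequences $\|z^t-z^*\|$ and $\|s^t\|$ are nonincreasing. If
\begin{equation}\label{eq:Rv}
\|z^0-z^*\|\le R\qquad\text{and}\qquad\|s^0\|\le v,
\end{equation}
then $\|s^0\|\le2R/\lambda$, and for all $i,j\ge0$,
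\begin{gather}
\sum_{t\ge0}\|s^t\|^2\lesssim R^2,\qquad\sum_{t\ge0}\big(\|\Delta s^t\|^2+\|\Delta d^t\|^2\big)\lesssim v^2,\label{eq:sum1}\\
\sum_{t\ge0}\ip{u^{t+i}-u^{t+j},\,w^{t+i}-w^{t+j}}\lesssim(i-j)^2v^2.\label{eq:sum2}
\end{gather}
\end{lemma}

\subsection{Fundamental inequalities}

The first inequality isolates the one term that can keep the residual large.

\begin{proposition}[Energy inequality]\label{prop:energy}
Under~\eqref{eq:Rv}, for every finite interval $J$ of nonnegative integers,
\[
\sum_{t\in J}\big(\lambda\|s^t\|^2-2\ip{\Delta b^t,s^t}\big)\lesssim Rv .
\]
\end{proposition}

\begin{proof}
Put $B^t:=f(p^t)+r(x^t)+h(x^t)-F(x^*)+\ip{q^*,s^t}$. Since $q^*+y^*+d^*=0$, the subgradient inequalities at $x^*$ give $B^t\ge0$. Those at $p^t$ and $x^t$, followed by~\eqref{eq:pair}, give
\begin{equation}\label{eq:B}
0\le B^t\le\ip{u^t-u^*,w^t-w^*}+\ip{d^t-d^*,x^t-x^*}\lesssim R\|s^t\|.
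\end{equation}
Thus $\mathcal E^t:=B^t+\ip{q^t-q^*,s^t}$ satisfies $|\mathcal E^t|\lesssim Rv$. By the subgradient inequalities at step $t+1$ and~\eqref{eq:id},
\begin{align*}
\mathcal E^t-\mathcal E^{t+1}
&\ge\ip{q^{t+1},\Delta p^t}+\ip{y^{t+1}+d^{t+1},\Delta x^t}+\ip{q^t,s^t}-\ip{q^{t+1},s^{t+1}}\\
&=\ip{s^{t+1},\Delta x^t}+\ip{\Delta q^t,s^t}\\
&=\lambda\|s^t\|^2-2\ip{\Delta b^t,s^t}-\ip{\Delta s^t,\Delta x^t}.
\end{align*}
Now sum over $J$. Because $\|\Delta x^t\|\le\lambda\|s^t\|$, Cauchy-Schwarz and~\eqref{eq:sum1} give $\sum_t|\ip{\Delta s^t,\Delta x^t}|\lesssim Rv$.
\end{proof}

The structure enters through the next lemma, which is proved in Appendix~\ref{app:round}. Its coefficient $2$ does not depend on the angles, and this is why the constant in Theorem~\ref{thm:main} does not either.

\begin{lemma}[Rounding]\label{lem:round}
Let $\cL$ be a format on a space $\mathcal X$, let $D\subseteq\mathcal X$ be a subspace, and put $P:=P_D$ and $Q:=I-P$. Let $\eta,\sigma>0$. Suppose that $\tan\alpha\notin(\eta,\sigma)$ for every flat $U$ and every $\alpha\in\Theta(U,D)$. Then for all $(w,\omega)\in\cL$ and $(u,\mu)\in\cL^\circ$,
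\begin{equation}\label{eq:round}
|\ip{Qu,w}|\le2\sum_i|\ip{\mu_i,\omega_i}|+\eta\|Qu\|\|Pw\|+\sigma^{-1}\|Pu\|\|Qw\|.
\end{equation}
\end{lemma}

We call $(\eta,\sigma)$ a \emph{gap} if $0<\eta\le\sigma\le1$ and no $\theta\in\Theta$ satisfies $\eta<\tan(\theta/2)<\sigma$. For finitely supported real weights $\phi=(\phi_j)$, we write $a[\phi]:=\sum_j\phi_ja^j$.

\begin{proposition}[Angle inequality]\label{prop:angle}
Let $(\eta,\sigma)$ be a gap, and let the weights $\phi$ and $\psi$ each sum to zero. Then
\begin{align*}
|\ip{b[\psi],s[\phi]}|\le{}&2\sum_{i,j}|\psi_i||\phi_j|\ip{u^i-u^j,w^i-w^j}\\
&+\eta\|u[\psi]\|\|w[\phi]\|+\sigma^{-1}\|(s-d)[\psi]\|\|s[\phi]\|.
\end{align*}
\end{proposition}

\begin{proof}
Let $\mathcal X=\cH\times\cH$, let $D$ be its diagonal, and let $\cL$ be the product of $\cL_f$ and $\cL_r$. The flats of $\cL$ are the products $U\times U'$ of flats. On $D\cong\cH$, the operator $P_DP_{U\times U'}P_D$ acts as $(P_U+P_{U'})/2$. Its eigenvalues in $(0,1)$ are among $1/2$ and $(1\pm\cos\theta)/2$, where $\theta\in\Theta(U,U')$. So each $\alpha\in\Theta(U\times U',D)$ either equals such a $\theta/2$ or is at least $\pi/4$. Hence Lemma~\ref{lem:round} applies.

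By~\eqref{eq:chain}, choose $(w^j,\omega^j)\in\cL$ and $(u^j,\mu^j)\in\cL^\circ$ with $\mu^j_l\in\partial\varphi_l(\omega^j_l)$ for each block $l$. Set
\[
S_l^{ij}:=\varphi_l(\omega_l^j)-\varphi_l(\omega_l^i)-\ip{\mu_l^i,\omega_l^j-\omega_l^i}\ge0 .
\]
Both sets of weights sum to zero, so $\ip{\mu_l[\psi],\omega_l[\phi]}=-\sum_{i,j}\psi_i\phi_jS_l^{ij}$. Moreover,
\[
\sum_lS_l^{ij}\le\sum_l(S_l^{ij}+S_l^{ji})=\ip{\mu^i-\mu^j,\omega^i-\omega^j}=\ip{u^i-u^j,w^i-w^j}.
\]
Apply~\eqref{eq:round} to $(w[\phi],\omega[\phi])$ and $(u[\psi],\mu[\psi])$. The claim follows from the linear identities $Qu=(-b,b)$, $Qw=\frac12(-s,s)$, and $Pu=\frac12(s-d,s-d)$.
\end{proof}

\section{Nonergodic convergence rates}

In this section we prove the upper bound in Theorem~\ref{thm:main}. We first estimate the residual after one window of iterations. We then count how many windows are needed.

\begin{lemma}[Window estimate]\label{lem:window}
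Assume~\eqref{eq:Rv}, and let $(\eta,\sigma)$ be a gap. For every $M\in\{1,2,4,\dots\}$ and every integer $N\ge1$,
\[
\|s^{N+M}\|^2\le C_0\Big[\frac{Rv}N+\frac{R^2}{M^2}+v^2\Big(\frac MN+\eta M+\frac1{\sigma\sqrt N}\Big)\Big],
\]
where $C_0$ depends only on $\lambda$ and $\gamma/\beta$.
\end{lemma}

\begin{proof}
For a sequence $a$, define
\[
A_ma^t:=\frac1m\sum_{j=0}^{m-1}a^{t+j},\qquad H_ma^t:=\tfrac12\big(A_ma^t-A_ma^{t+m}\big).
\]
Below, $m$ ranges over the powers of two less than $M$, so that $\sum_mm<M$. Parseval's identity for the Haar basis of $\{t,\dots,t+M-1\}$ reads
\[
\frac1M\sum_{j=0}^{M-1}\ip{a^{t+j},\tilde a^{t+j}}=\ip{A_Ma^t,A_M\tilde a^t}+\sum_m\frac{2m}M\sum_{l=0}^{M/(2m)-1}\ip{H_ma^{t+2ml},H_m\tilde a^{t+2ml}}.
\]
Summing over $0\le t<N$ and collecting terms gives
\begin{equation}\label{eq:haar}
\sum_tc_t\ip{a^t,\tilde a^t}=\sum_{t<N}\ip{A_Ma^t,A_M\tilde a^t}+\sum_{m,t}c_{m,t}\ip{H_ma^t,H_m\tilde a^t}.
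\end{equation}
All weights lie in $[0,1]$, and $\sum_tc_t=\sum_tc_{m,t}=N$ for each $m$. The sequence $(c_t)$ is the average of the $0$--$1$ indicators of the intervals $[j,j+N)$ for $0\le j<M$. Proposition~\ref{prop:energy} and the monotonicity of $\|s^t\|$ therefore give
\begin{equation}\label{eq:start}
N\|s^{N+M}\|^2\le\sum_tc_t\|s^t\|^2\lesssim Rv+\Big|\sum_tc_t\ip{\Delta b^t,s^t}\Big|.
\end{equation}
We expand the last sum by~\eqref{eq:haar}, with $a=\Delta b$ and $\tilde a=s$.

\emph{The averages.} We have $A_M\Delta b^t=(b^t-b^{t+M})/M$ and $A_Ms^t=(z^t-z^{t+M})/(\lambda M)$. These terms contribute $\lesssim NR^2/M^2$.

\emph{The Haar coefficients.} Note that $H_m\Delta b^t=(b^t-2b^{t+m}+b^{t+2m})/(2m)$. Thus $\ip{H_m\Delta b^t,H_ms^t}=\ip{b[\psi],s[\phi]}$ for zero-sum weights supported in $[t,t+2m]$. They are translates of weights that depend only on $m$, with $\sum|\psi_i|=2/m$ and $\sum|\phi_j|=1$. We sum the three terms of Proposition~\ref{prop:angle} against $c_{m,t}$.

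By~\eqref{eq:sum2} and $c_{m,t}\le1$, the first term contributes
\[
\lesssim\sum_m\frac2m(2m)^2v^2\lesssim Mv^2.
\]
Each step moves $z^t$ by at most $\lambda v$, so $\|H_m\Delta u^t\|\lesssim v$ and $\|H_mw^t\|\lesssim mv$. Hence the second term contributes $\lesssim\eta NMv^2$.

For the third term, use Cauchy-Schwarz, then~\eqref{eq:haar} with $a=\tilde a$, and then~\eqref{eq:sum1}:
\[
\sum_{m,t}c_{m,t}\|H_m\Delta(s-d)^t\|\|H_ms^t\|\le\Big(\sum_tc_t\|\Delta(s-d)^t\|^2\Big)^{1/2}\Big(\sum_tc_t\|s^t\|^2\Big)^{1/2}\lesssim\sqrt N\,v^2 .
\]
Insert these bounds in~\eqref{eq:start} and divide by $N$.
\end{proof}

\begin{corollary}[Halving time]\label{cor:half}
There is $K\ge16/\lambda$, depending only on $\lambda$ and $\gamma/\beta$, with the following property. Suppose that $\|z^0-z^*\|\le R$ and $\|s^0\|\le\nu R$, where $0<\nu\le4/\lambda$. If $(\nu/K,\sigma)$ is a gap, then
\[
\|s^t\|\le\nu R/2\qquad\text{for all }t\ge K(\nu^{-1}+\sigma^{-2}).
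\]
\end{corollary}

\begin{proof}
Let $K_1:=\max\{\sqrt{20C_0},4/\lambda\}$, and let $M$ be the power of two in $[K_1/\nu,2K_1/\nu)$. If $K\ge4K_1$, then $N:=t-M\ge t/2$. Lemma~\ref{lem:window} with $v=\nu R$ gives
\[
\|s^t\|^2\le C_0\nu^2R^2\Big(\frac2K+\frac1{K_1^2}+\frac{4K_1}K+\frac{2K_1}K+\sqrt{\frac2K}\Big).
\]
Choose $K$ so large that each of the five terms is at most $1/(20C_0)$.
\end{proof}

\begin{proof}[Proof of Part 2 of Theorem~\ref{thm:main}]
Let $R=\|z^0-z^*\|$ and $\varepsilon=\|s^k\|/R$. We may assume $\varepsilon>0$, and Lemma~\ref{lem:basic} gives $\varepsilon\le2/\lambda$. Put $\nu_j:=2^j\varepsilon$, and let $J\ge0$ be the first index with $\nu_J\ge2/\lambda$. Define
\[
\sigma_*:=\inf\Big(\{\tfrac12\}\cup\{\tan\tfrac\theta2:\ \theta\in\Theta,\ \tan\tfrac\theta2>\varepsilon/K\}\Big),\qquad\sigma_j:=\max\{\sigma_*,\nu_j/K\}.
\]
Then $\sigma_*\ge\varepsilon/K$. For $0\le j\le J$, we have $\nu_j\le4/\lambda$, and $(\nu_j/K,\sigma_j)$ is a gap.

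Apply Corollary~\ref{cor:half} for $j=J,J-1,\dots,0$, each time starting from the current iterate. After $\sum_j\lceil K(\nu_j^{-1}+\sigma_j^{-2})\rceil$ steps, the residual norm is at most $\varepsilon R/2<\|s^k\|$. This number of steps must therefore exceed $k$.

At most $1+\log_2(K\sigma_*/\varepsilon)$ indices satisfy $\nu_j/K<\sigma_*$. Over the remaining indices, $\sum_j\sigma_j^{-2}\le\frac43\sigma_*^{-2}$. Consequently,
\[
k+1\le\frac{4K}\varepsilon+\frac{2K}{\sigma_*^2}\log_2\frac{8K\sigma_*}\varepsilon .
\]
One of the two terms is at least $(k+1)/2$, so
\[
\varepsilon\le\frac{8K}{k+1}\qquad\text{or}\qquad\varepsilon\le8K\sigma_*\,2^{-(k+1)\sigma_*^2/(4K)} .
\]
If $\sigma_*=1/2$, the second bound is at most $64K^2/(k+1)$. Otherwise $\sigma_*=\tan(\theta/2)<1/2$ for some $\theta$ in the closure of $\Theta$. Then $\sigma_*\le\sin\theta$ and $\cos\theta\ge1-2\sigma_*^2\ge2^{-4\sigma_*^2}$, so the second bound is at most $8K\sin\theta\cos^{k/(16K)}\theta$. In every case $\varepsilon\le C\Phi(k/C)$ with $C=64K^2$.
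\end{proof}

We now return to a general stepsize $\gamma$. As in~\cite[Section 3.2]{Davis}, a residual bound yields an objective bound.

\begin{corollary}[Objective error with Lipschitz $f$]\label{cor:obj}
Let Assumptions~\ref{as:1}--\ref{as:3} hold, let $f$ be $L$-Lipschitz, and let $R=\|z^0-z^*\|$. Then
\[
0\le F(x^k)-F(x^*)\lesssim(L+R/\gamma)\,R\,\Phi(k/C).
\]
\end{corollary}

\begin{proof}
After rescaling, $\|q^*\|\le\gamma L$. Thus $\gamma(F(x^k)-F(x^*))\le B^k+2\gamma L\|s^k\|$. Now use~\eqref{eq:B} and Part~2 of Theorem~\ref{thm:main}.
\end{proof}

\section{Slow convergence}

\subsection{A family of slow examples}

\begin{proof}[Proof of Part 1 of Theorem~\ref{thm:main}]
Take $f=\chi_U$ and $r=\chi_{U'}$ for flats $U$ and $U'$. In both examples below, $z^*=0$ is a fixed point.

\emph{Rotation.} Let $h=0$, and start in a Jordan plane with angle $\theta\in\Theta(U,U')$. Identify this plane with $\mathbf C$. With a suitable orientation, the product of the two reflections is multiplication by $e^{2i\theta}$. Hence $s^t=\frac12(1-e^{2i\theta})z^t$, which gives
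\[
\|s^t\|=\sin\theta\,\|z^t\|,\qquad\|z^{t+1}\|^2=\big(1-\lambda(2-\lambda)\sin^2\theta\big)\|z^t\|^2\ge\cos^2\theta\,\|z^t\|^2 .
\]
Therefore $\|s^k\|\ge\sin\theta\cos^k\theta\,\|z^0\|$.

\emph{Drift.} Let $e_0\in U\cap U'$ be a unit vector, and put
\[
\rho:=\frac{\gamma}{2\beta(k+1)},\qquad h(x):=\frac{\rho}{2\gamma}\ip{e_0,x}^2.
\]
Start on the line $\R e_0$. Then $s^t=\rho z^t$. Assumption~\ref{as:3} implies $\lambda\gamma/(2\beta)<1$, so $\lambda\rho<1/(k+1)$. It follows that $\|z^k\|\ge\|z^0\|/e$ and
\[
\|s^k\|\ge\frac{\gamma\|z^0\|}{6\beta(k+1)}.
\]
Since $\gamma/(6\beta)<1$, the two examples together prove the claim.
\end{proof}

The objective bound is sharp as well. We replace the indicator by a distance function, as in~\cite{DY1}, and add weights to preserve separability.

\begin{proposition}[Objective lower bound]\label{prop:objlower}
Consider~\eqref{eq:prob} with $V\ne\{0\}$ and a block-separable format for $f$. Let $L>0$ and $R=\gamma L$. For every $k$, there is an instance with $L$-Lipschitz $f$ and $\|z^0-z^*\|=R$ such that
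\[
F(x^k)-F(x^*)\ge\frac{\gamma}{30\beta}\,LR\,\Phi(k).
\]
\end{proposition}

\begin{proof}
The drift example with $f=0$ has error at least $\rho R^2/(2e^2\gamma)\ge\gamma LR/(30\beta(k+1))$.

Next let $U=\bigoplus_iW_i$ be a flat, and let $\theta\in\Theta(U,V)$. In the corresponding plane, choose a unit vector $a\perp U$. Put $g=0$ and
\[
f(x):=L\sum_i\|a_i\|\operatorname{dist}(x_i,W_i).
\]
This function is $L$-Lipschitz by Cauchy-Schwarz. For $x\in U$ we have $f(x+ta)=L|t|$, and $\prox_{\gamma f}(x+ta)=x$ whenever $|t|\le R$. Thus a start of norm $R$ in the plane produces the iterates of the rotation example. Choose its direction so that $z^k\in V$. Then
\[
f(x^k)=L\sin\theta\,\|z^k\|\ge LR\sin\theta\cos^k\theta.
\]
Since $\gamma/(30\beta)<1$, one of these examples gives the claim.
\end{proof}

Below we repeatedly use the elementary bound
\begin{equation}\label{eq:cos}
\cos^k\theta\ge e^{-k\sin^2\theta}\qquad\text{when }\sin^2\theta\le1/2 .
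\end{equation}

\begin{corollary}[Time to reach the fast rate]\label{cor:burn}
Let $\kappa:=\sup_{\theta\in\Theta}1/\sin\theta$, with $\kappa:=1$ if $\Theta=\emptyset$.
\begin{enumerate}
\item If $\kappa<\infty$, then $(k+1)\Res_k\le4C^2$ for all $k\ge8C\kappa^2\log\kappa$.
\item If $2\le\kappa<\infty$, then $(k+1)\Res_k\ge\frac12\sqrt\kappa\log\kappa$ at $k=\lfloor\frac12\kappa^2\log\kappa\rfloor$.
\item If $\kappa=\infty$, then $\limsup_{k\to\infty}\sqrt{k+1}\,\Res_k\ge e^{-1/2}$.
\end{enumerate}
\end{corollary}

\begin{proof}
For Part~1, every $\theta\in\Theta$ satisfies $\cos^{k/C}\theta\le e^{-k/(2C\kappa^2)}$. We have $(k+1)e^{-k/(4C\kappa^2)}\le4C\kappa^2$ for all $k$, and $e^{-k/(4C\kappa^2)}\le\kappa^{-2}$ in the stated range. Hence $(k+1)\Phi(k/C)\le4C$.

For Part~2, the rotation example and~\eqref{eq:cos} give $\Res_k\ge\kappa^{-3/2}$. For Part~3, let $\theta\to0$ in $\Theta$ and take $k=\lfloor1/\sin^2\theta\rfloor$.
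\end{proof}

\begin{remark}\label{rem:poly}
A format with scalar blocks has finitely many flats. So $\kappa$ is finite when, for example, $f=\chi_{\{x:Ax\le c\}}$ and $r=\chi_V$. It then depends only on $A$ and $V$. For coordinate-separable $f$ and $r=\chi_V$, it is the condition number $\bar\chi$ of $V$, by the formula of Stewart and O'Leary~\cite{Stewart,OLeary}. That number is also a Hoffman constant for box constraints~\cite{PVZ}.
\end{remark}

\subsection{Support vector machines}

\begin{theorem}[Worst case for SVMs]\label{thm:svm}
Let $n\ge4$, and let Assumption~\ref{as:3} hold. Let $\Res_k^{\rm SVM}$ be the supremum of $\|s^k\|/\|z^0-z^*\|$ over all problems~\eqref{eq:svm} for which $\nabla(g\circ P_V)$ is $(1/\beta)$-Lipschitz, all fixed points $z^*$, and all $z^0\ne z^*$. Then for all $k\ge0$,
\[
\frac1{k+1}+\frac{e^{-2k/n}}{\sqrt{k+1}}\ \lesssim\ \Res_k^{\rm SVM}\ \lesssim\ \frac1{k+1}+\frac{e^{-k/(4Cn)}}{\sqrt{k+1}} .
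\]
The lower bound already holds for $\tau=1$, data in $\R^2$, and $z^0$ close to $z^*$.
\end{theorem}

\begin{proof}
A coordinate subspace of dimension $m\in[1,n-1]$ has exactly one angle with $\ell^\perp$, given by $\sin^2\theta=m/n$. Since $m\ge1$,
\[
\sin\theta\cos^t\theta\le\sqrt{m/n}\;e^{-tm/(2n)}\le\frac{2e^{-t/(4n)}}{\sqrt{t+1}}.
\]
The upper bound now follows from Theorem~\ref{thm:main}.

For the lower bound, let $\ell=(1,\dots,1,-1)$ and
\[
m:=\max\Big\{2,\Big\lfloor\frac n{2(k+1)}\Big\rfloor\Big\},\qquad\delta_1^2:=\min\Big\{1,\frac1{2\beta}\Big\},\qquad\delta_2^2:=\frac1{4\beta(k+1)} .
\]
Then $2\le m\le n/2\le n-2$. Choose the data
\[
\xi_1=-\xi_2=(0,\delta_2),\quad\xi_i=0\ \ (2<i\le m),\quad\xi_i=\Big(\frac{\delta_1}{n-m-1},0\Big)\ \ (m<i<n),\quad\xi_n=(-\delta_1,0).
\]
Let $a_i$ be the first coordinate of $\ell_i\xi_i$. Then
\[
g(x)=\tfrac12\ip{a,x}^2+\tfrac12\delta_2^2(x_1-x_2)^2-\textstyle\sum_ix_i .
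\]
Its Hessian has norm $\max\{\|a\|^2,2\delta_2^2\}\le1/\beta$.

Let $x^*:=(\frac1m,\dots,\frac1m,0,\dots,0,1)\in V$, with $m$ entries equal to $1/m$. Put $q^*:=-\gamma(\nabla g(x^*)+\ell)$. The first $m$ entries of $q^*$ vanish, the next $n-m-1$ are negative, and the last is $\gamma(2-\delta_1^2)>0$. So $q^*$ lies in the relative interior of the normal cone of the box at $x^*$. It follows that
\[
z^*:=x^*+\gamma\ell+\gamma P_{V^\perp}\nabla g(x^*)
\]
is a fixed point, at which the input to $\prox_{\gamma f}$ is $x^*+q^*$.

Near $x^*+q^*$, projection onto the box agrees with projection onto $x^*+U$, where $U:=\R^m\times\{0\}$. The distance $\|z^t-z^*\|$ never increases. Hence, for $z^0$ close to $z^*$, the sequence $z^t-z^*$ is the FDRS sequence for $\chi_U$, $V$, and the quadratic part of $g$.

The Hessian vanishes on the plane spanned by $\ell$ and $P_U\ell$. This is a Jordan plane with $\sin^2\theta=m/n$, so the rotation example occurs in it. We have $m/n\ge1/(4(k+1))$ and $km/n\le1/2+2k/n$. By~\eqref{eq:cos},
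\[
\Res^{\rm SVM}_k\ge\frac{e^{-2k/n}}{4\sqrt{k+1}} .
\]
Finally, $(1,-1,0,\dots,0)\in U\cap V$ is an eigenvector of the Hessian with eigenvalue $2\delta_2^2=\rho/\gamma$. The drift example occurs along it and gives $\Res_k^{\rm SVM}\ge\gamma/(6\beta(k+1))$.
\end{proof}

\subsection{Structures that admit no better exponent}

\begin{proposition}[One vector block suffices]\label{prop:block}
Consider~\eqref{eq:prob} with the block-separable format on $\cH=\bigoplus_i\cH_i$. If every block of dimension at least two lies in $V$ or in $V^\perp$, then $\kappa<\infty$. Otherwise there is $c>0$, depending on $V$ and the blocks, such that $\Res_k\ge c/\sqrt{k+1}$ for all $k$.
\end{proposition}

\begin{proof}
A block contained in $V$ or $V^\perp$ is invariant under $P_V$ and under the projection onto any flat. The two projections commute on it, so it contributes no angle. If all other blocks are scalar, then $\Theta$ is finite.

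Now suppose that $\dim\cH_1\ge2$ and that $\cH_1$ lies in neither $V$ nor $V^\perp$. Choose flats $\{0\}=U_0\subset\dots\subset U_N=\cH_1^\perp$ whose dimensions increase by one. Put $Y_j:=\cH_1\cap(V+U_j)$. Then $Y_0\ne\cH_1$, $Y_N=P_{\cH_1}V\ne\{0\}$, and $\dim Y_{j+1}\le\dim Y_j+1$. So $\{0\}\ne Y_j\ne\cH_1$ for some $j$.

Pick $a\in Y_j\setminus\{0\}$ and $a'\in\cH_1\setminus Y_j$, and consider the flats $U(t):=U_j\oplus\R(a+ta')$. Let $l=\dim(U_j\cap V)$. The intersection $U(t)\cap V$ has dimension $l+1$ at $t=0$ and dimension $l$ otherwise. Thus the $(l+1)$st smallest principal angle between $U(t)$ and $V$ is continuous in $t$ and vanishes only at $t=0$. Hence $\Theta$ contains an interval $(0,\theta_0]$ with $\theta_0\le\pi/4$. Apply the rotation example and~\eqref{eq:cos} with $\sin\theta=\sin\theta_0/\sqrt{k+1}$.
\end{proof}

For a polyhedron, Remark~\ref{rem:poly} gives a rate of order $1/(k+1)$ that is uniform over translations and linear costs. This fails for the simplest curved cone.

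\begin{proposition}[Second-order cone]\label{prop:cone}
Let $\mathcal K=\{x\in\R^3:x_3\ge(x_1^2+x_2^2)^{1/2}\}$, and let $V=\R(1,0,1)$. For every $k$, there are a translate of $\mathcal K$ with indicator $f$, a linear function $g$, and points with $\|z^0-z^*\|=1$ such that $\|s^k\|\ge1/(3\sqrt{k+1})$.
\end{proposition}

\begin{proof}
Choose a unit vector $a$ on the boundary of $\mathcal K$ whose angle $\theta$ with $V$ satisfies $\sin^2\theta=1/(2(k+1))$. Let $a'$ be the outward unit normal at $a$. For $M>0$, put $f:=\chi_{\mathcal K-2a}$ and $g:=-(M/\gamma)\ip{a',\cdot}$. Then $z^*:=-MP_{V^\perp}a'$ is a fixed point, and
\[
p^t=\Pi_M\big((2P_V-I)(z^t-z^*)\big),\qquad\text{where }\Pi_M(x):=P_{\mathcal K-2a}(x+Ma').
\]
The point $\Pi_M(x)$ minimizes $\frac12\|p-x\|^2-M\ip{a',p}$ over $p\in\mathcal K-2a$. On this set, the penalty $-\ip{a',p}$ is nonnegative and vanishes exactly on $\{ta:t\ge-2\}$. So as $M\to\infty$, the nonexpansive maps $\Pi_M$ converge pointwise to the projection onto this half-line. On the unit ball, that projection is $P_{\R a}$.

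Fix $z^0-z^*$ to be a unit vector in the plane $V+\R a$. Then $s^k$ converges to the residual of the rotation example. By~\eqref{eq:cos}, the limit has norm at least $(2e(k+1))^{-1/2}$, which exceeds $1/(3\sqrt{k+1})$.
\end{proof}

\section{Conclusion}

For a prescribed finite-dimensional structure and constant parameters, the worst-case residual of FDRS is determined, up to constants in the value and the iteration count, by a one-dimensional drift and by rotations between flats. This identifies the iteration counts at which the nonergodic rate of~\cite{Davis} is sharp for a given model, and the rate that replaces it at the others. Our examples depend on $k$, so they concern uniform guarantees and not the asymptotics of one fixed instance. We have not optimized the constants, and our upper bound does not cover variable relaxation parameters.

\appendix
\section{Proofs of technical results}

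\subsection{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

Monotonicity of $\partial f$ and $\partial r$ gives $\ip{\delta u,\delta w}\ge0$. By~\eqref{eq:id},
\[
\ip{\delta q,\delta p}+\ip{\delta y+\delta d,\delta x}=\ip{\delta s,\delta x-\delta q}=\ip{\delta s,\delta z+\delta d-\delta s},
\]
which is~\eqref{eq:pair}. The Baillon-Haddad theorem gives $\ip{\delta d,\delta x}\ge\beta\|\delta d\|^2$. Hence
\begin{align*}
\|\delta z\|^2-\|\delta z-\lambda\delta s\|^2
&\ge2\lambda\ip{\delta u,\delta w}+\lambda\big((2-\lambda)\|\delta s\|^2-2\ip{\delta s,\delta d}+2\beta\|\delta d\|^2\big)\\
&\ge2\lambda\ip{\delta u,\delta w}+c\big(\|\delta s\|^2+\|\delta d\|^2\big).
\end{align*}
Here $c=c(\lambda,\beta)>0$, because $2\beta(2-\lambda)>1$ by Assumption~\ref{as:3}.

Apply this inequality to the pairs $(z^t,z^*)$, $(z^t,z^{t+1})$, and $(z^{t+i},z^{t+j})$, and sum over $t$. The first two pairs give the monotonicity claims and~\eqref{eq:sum1}. The third gives~\eqref{eq:sum2}, since $\|z^i-z^j\|\le\lambda|i-j|v$. Finally, $\lambda\|s^0\|=\|z^0-z^1\|\le2R$. \qed

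\subsection{Proof of Lemma~\ref{lem:round}}\label{app:round}

Write $E:=\sum_i|\ip{\mu_i,\omega_i}|$.

\emph{Step 1: the case $E=0$.} Let $U$ be the flat defined by $W_i=\R\omega_i$. Then $w\in U$. Also $u\in U^\perp$, because $\mu$ is orthogonal to $\bigoplus_iW_i$. Decompose $u$ and $w$ along the Jordan decomposition of $(U,D)$. On each line, one of the two components vanishes. On a plane with angle $\alpha$, let $c$ be the product of the norms of the two components. For these components,
\[
|\ip{Qu,w}|=c\sin\alpha\cos\alpha,\qquad\|Qu\|\|Pw\|=c\cos^2\alpha,\qquad\|Pu\|\|Qw\|=c\sin^2\alpha .
\]
Since $\tan\alpha\le\eta$ or $\tan\alpha\ge\sigma$, we have $\sin\alpha\cos\alpha\le\eta\cos^2\alpha+\sigma^{-1}\sin^2\alpha$. Summing over the planes and applying Cauchy-Schwarz proves~\eqref{eq:round}.

\emph{Step 2: reduction to a quadratic inequality.} Fix the pairs for which~\eqref{eq:round} is to be proved, and call their first components $w_0$ and $u_0$. Put
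\begin{gather*}
n_Q:=\|Qu_0\|\|Qw_0\|,\qquad n_P:=\|Pu_0\|\|Pw_0\|,\\
X:=\eta\|Qu_0\|\|Pw_0\|,\qquad Y:=\sigma^{-1}\|Pu_0\|\|Qw_0\|.
\end{gather*}
We have $|\ip{u_0,w_0}|\le E$ and $Q=I-P$, so $|\ip{Qu_0,w_0}|\le E+\min\{n_P,n_Q\}$. If $\min\{n_P,n_Q\}\le(\eta/\sigma)\max\{n_P,n_Q\}$, then
\[
\min\{n_P,n_Q\}\le\big((\eta/\sigma)n_Pn_Q\big)^{1/2}=\sqrt{XY}\le X+Y,
\]
and we are done. Otherwise $n_P,n_Q>0$, and we define the positive definite operators
\[
G:=\eta\frac{\|Qu_0\|}{\|Pw_0\|}P+\frac1\sigma\frac{\|Pu_0\|}{\|Qw_0\|}Q,\qquad
G':=\frac1\sigma\frac{\|Qw_0\|}{\|Pu_0\|}P+\eta\frac{\|Pw_0\|}{\|Qu_0\|}Q .
\]
They satisfy
\[
\ip{Gw_0,w_0}=\ip{G'u_0,u_0}=X+Y,\qquad GG'=\frac\eta\sigma\Big(\frac{n_Q}{n_P}P+\frac{n_P}{n_Q}Q\Big)\preceq I .
\]
Keep $G$ and $G'$ fixed. We may change the sign of $(u,\mu)$, so it suffices to prove that
\[
\Psi:=\ip{Qu,w}-\tfrac12\ip{Gw,w}-\tfrac12\ip{G'u,u}-2\sum_i|\ip{\mu_i,\omega_i}|\le0
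\]
for all $(w,\omega)\in\cL$ and $(u,\mu)\in\cL^\circ$.

We use induction on the size of $\mathcal I:=\{i:\ip{\mu_i,\omega_i}\ne0\}$. If $\mathcal I=\emptyset$, the claim follows from Step~1 and Young's inequality.

\emph{Step 3: choice of a direction.} Let $i\in\mathcal I$, and let $\epsilon$ be the sign of $\ip{\mu_i,\omega_i}$. Regard each $\omega_j$ as a vector of $\cG$, and put $W:=\bigoplus_{j\notin\mathcal I}\R\omega_j$. Consider the affine set
\[
\mathcal A:=\{(\hat w,\hat\omega)\in\cL:\hat\omega\in\omega_i+W\}.
\]

If $\mathcal A\ne\emptyset$, let $(\hat w,\hat\omega)$ minimize the nonnegative quadratic $\ip{G\hat w,\hat w}$ over $\mathcal A$. By optimality, $(G\hat w,0)$ is orthogonal to $\cL\cap(\mathcal X\times W)$. It therefore lies in $\cL^\perp+(\{0\}\times W^\perp)$. Equivalently, $(G\hat w,\hat\mu)\in\cL^\circ$ for some $\hat\mu\in W^\perp$.

If $\mathcal A=\emptyset$, then $\omega_i$ is not in the sum of $W$ and the projection of $\cL$ to $\cG$. Choose $\hat\mu$ orthogonal to that sum with $\ip{\hat\mu_i,\omega_i}\ne0$, and set $(\hat w,\hat\omega):=0$. Again $(G\hat w,\hat\mu)\in\cL^\circ$ and $\hat\mu\in W^\perp$.

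In both cases,
\[
\varrho:=\ip{G\hat w,\hat w}=\ip{\hat\mu,\hat\omega}=\ip{\hat\mu_i,\hat\omega_i}.
\]

\emph{Step 4: the induction step.} Move along the lines
\[
(w,\omega)+t(\hat w,\hat\omega)\in\cL,\qquad(u,\mu)-\epsilon t(G\hat w,\hat\mu)\in\cL^\circ,
\]
and set $\pi_j(t):=\ip{\mu_j-\epsilon t\hat\mu_j,\ \omega_j+t\hat\omega_j}$. These products behave as follows.
\begin{itemize}
\item For $j\notin\mathcal I$, we have $\pi_j\equiv0$, since $\hat\omega_j\in\R\omega_j$ and $\mu_j,\hat\mu_j\perp\omega_j$.
\item For $j\in\mathcal I\setminus\{i\}$, the function $\pi_j$ is affine, since $\hat\omega_j=0$.
\item The coefficient of $t^2$ in $\epsilon\pi_i$ is $-\varrho$. Also $\pi_i$ has a real zero: in the first case of Step~3, $\pi_i(-1)=0$, and in the second, $\pi_i$ is affine and nonconstant.
\end{itemize}

Let $\mathcal J$ be the largest open interval around $0$ on which no $\pi_j$ with $j\in\mathcal I$ vanishes. It has at least one finite endpoint. At a finite endpoint fewer products are nonzero, so $\Psi\le0$ there by induction.

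If $\varrho>0$, then $\mathcal J$ is bounded. On its closure, $\Psi$ is a polynomial in $t$ of degree at most two, and the coefficient of $t^2$ is
\[
-\epsilon\ip{QG\hat w,\hat w}-\tfrac12\varrho-\tfrac12\ip{G'G\hat w,G\hat w}+2\varrho\ \ge\ -\varrho-\tfrac12\varrho-\tfrac12\varrho+2\varrho=0 .
\]
Thus $\Psi$ is convex there, and its value at $t=0$ is at most the larger endpoint value.

If $\varrho=0$, then $\hat w=0$, so $u$ and $w$ do not move. The sum $\sum_j|\pi_j|$ is affine and nonnegative on the closure of $\mathcal J$, so it attains its minimum at a finite endpoint. Then $\Psi$ attains its maximum there.

In both cases $\Psi\le0$ at $t=0$. \qed

\end{document}
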